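\documentclass[10pt]{amsart}
\usepackage{times,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title[Global Convergence of FAS]{Global Convergence of the Original FAS V-Cycle for Semilinear Elliptic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The full approximation scheme (FAS) is the standard nonlinear multigrid method. Its known convergence proofs are local, modify the algorithm, or assume that the coarse and fine Hessians are close. In this paper the unmodified V-cycle is analyzed on nonobtuse meshes for $-\eps^2\Delta u+\phi(u)=f$, where $\phi$ is monotone and grows like an arbitrary superlinear power. If the number of Gauss--Seidel sweeps exceeds a threshold, the cycle reduces the energy error by a mesh-independent factor from every initial guess. The threshold depends neither on the mesh size nor on the initial guess, and for positive sources it does not depend on $\eps$. The coarsest mesh need not be fine. If the sweeps are doubled on each coarser level and the growth is subcritical, one sweep on the finest level suffices in a ball whose radius tends to infinity under refinement. A counterexample shows that no fixed number of sweeps per level works for all data.
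\end{abstract}
\maketitle

\section{Introduction}

Multigrid (MG) is applied to nonlinear elliptic equations in two ways. One may linearize by Newton's method and pass each Jacobian system to a linear solver, or one may keep the nonlinearity on every grid. The second approach is Brandt's full approximation scheme (FAS) \cite{Brandt}. It relaxes by nonlinear Gauss--Seidel, restricts both the residual and the iterate, and adds the coarse correction with step size one. It needs neither a global Jacobian nor a line search, and a cycle has linear cost.

The theory of FAS is much less complete than that of linear MG. Hackbusch \cite{Hackbusch} proved local convergence of the W-cycle with sufficiently many smoothing steps on sufficiently fine meshes. Reusken \cite{ReuskenA,ReuskenB} treated mildly nonlinear problems, and obtained convergence of the V-cycle in a ball that shrinks as levels are added. Global results have been obtained by changing the method. One can damp the correction \cite{HR}, add a line search or a trust region \cite{Nash,GST}, or minimize the fine energy itself in each subspace, as Tai and Xu do \cite{TaiXu}. Recent work in the last direction includes Schwarz methods whose rate is independent of the nonlinearity \cite{Park} and randomized subspace corrections \cite{JPX}.

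The closest work is that of Chen, Hu and Wise \cite{CHW}. They view FAS as an inexact subspace correction method and prove global linear convergence when a step size is computed. For step size one they need an approximation property (AP): the local and global Hessians must differ by less than half the convexity constant. For their model problem
\begin{equation}\label{pde}
-\eps^2\Delta u+\phi(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
with $\phi(u)=|u|^{p-2}u$, they check (AP) for two levels. It requires a coarse mesh that is small relative to $\eps^2$, with a constant that depends on the initial guess. Their V-cycle experiments nevertheless converge with coarsest mesh size $1/4$ and $\eps^2=10^{-3}$. This raises the question whether the original V-cycle converges globally, and whether it is robust in $\eps$.

We answer these questions for \eqref{pde}, with any exponent $p>2$ and any coarsest mesh. Our main result, Theorem~\ref{thm:main}, gives a contraction factor for the energy error that depends only on the family of meshes, in three situations.
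\begin{itemize}
\item The standard V-cycle contracts \emph{from every initial guess} once it uses $C\theta^{-q}$ sweeps. Here $\theta$ is a lower bound for the coarse Jacobians at the restricted solution. It is always bounded below independently of the mesh size. It is bounded below independently of $\eps$ if $\inf f>0$ or $\inf\phi'>0$.
\item The variable V-cycle, which doubles the sweeps on each coarser level, contracts from every initial guess on all sufficiently fine meshes. The required number of sweeps does not depend on $\theta$.
\item With a \emph{single} sweep on the finest level, the variable V-cycle contracts on all sufficiently fine meshes in an energy ball. Its radius grows like a negative power of the mesh size if $d\le2$, or if $d=3$ and $p<6$.
\end{itemize}
Theorem~\ref{thm:unstable} shows that a power of $1/\theta$ is necessary in the first statement. For any number of sweeps there is a smooth one-dimensional problem whose solution is an unstable fixed point of the standard V-cycle on all fine meshes. To our knowledge, Theorem~\ref{thm:main} is the first mesh-independent convergence theorem for the undamped FAS V-cycle that applies to a superlinear problem and to every initial guess.

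Like \cite{CHW}, we combine a lower bound on the energy decay with an upper bound on the optimality gap. The new step is a substitute for (AP). Far from the solution the coarse and fine Hessians are not close. However, $m$ sweeps on a mesh of size $h_k$ act over the distance $\sqrt m\,h_k$, while restriction disturbs the iterate only over the distance $h_k$. Moreover, the growth of $\phi$ limits the size of a coarse correction, however poor the restricted iterate is. At each point of $\Omega$, therefore, the coarse model is accurate on the fine levels and the corrections are small on the coarse levels, and for large $m$ these two ranges overlap. The dividing level varies from point to point. We sum over the levels pointwise with maximal functions, a device that goes back to Hedberg \cite{Hedberg}.

Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:fas} defines the cycle and estimates its corrections. Section~\ref{sec:defect} compares FAS with exact subspace correction, and Section~\ref{sec:conv} proves convergence. Applications and the counterexample are given in Section~\ref{sec:app}.

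\section{Problem and Assumptions}\label{sec:problem}

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polytope with nested simplicial meshes $\T_0,\dots,\T_J$, $J\ge1$. Let $\V_k\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on $\T_k$, and let $I_k$ denote nodal interpolation. The set of interior nodes is $\N_k$ and the nodal basis is $\{\psi^k_z\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and define the lumped product
\[
(v,w)_k:=\sum_{z\in\N_k}\omega^k_z\,v(z)w(z),\qquad \omega_z^k:=\int_\Omega\psi_z^k\dd x,\qquad \|v\|_k^2:=(v,v)_k.
\]
With $\Phi(t):=\int_0^t\phi$, the energies are
\[
E_k(v):=\frac{\eps^2}{2}\|\nabla v\|^2+\sum_{z\in\N_k}\omega_z^k\,\Phi(v(z)),\qquad E(v):=E_J(v)-(f,v)_J .
\]
We seek $u=\operatorname{argmin}_{v\in\V_J}E(v)$. Gradients on level $k$ are taken with respect to $(\cdot,\cdot)_k$. Thus $E_k'(v)=A_kv+\phi(v)$, where $(A_kv,w)_k=\eps^2(\nabla v,\nabla w)$ and $\phi$ acts on nodal values.

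\subsection{Assumptions on the Energy}
Let $\phi\in C^1(\mathbb R)$ and $\phi(0)=0$. We assume that there are $p>2$, $0<\beta\le\min\{1/2,p-2\}$ and $K\ge1$ for which the following hold.
\begin{itemize}
\item[(E1)] (Growth): $K^{-1}|t|^{p-2}\le\phi'(t)\le K(1+|t|)^{p-2}$ for all $t$.
\item[(E2)] (H\"older continuity): $|\phi'(t)-\phi'(s)|\le K(1+|t|+|s|)^{p-2-\beta}|t-s|^\beta$ for all $s,t$.
\item[(E3)] (Bounded source): $|f|\le K$ at all nodes.
\end{itemize}
Examples are $|t|^{p-2}t$ and $t+t^3$. There is no upper restriction on $p$. For real $\xi$ and $s$ we have $|\xi+\alpha s|\ge|s|/8$ for all $\alpha$ outside an interval of length $1/4$. Hence (E1) and Taylor's formula give
\begin{equation}\label{pconvex}
(\phi(\xi+s)-\phi(\xi))s\ge C^{-1}|s|^p,\qquad \Phi(\xi+s)-\Phi(\xi)-\phi(\xi)s\ge C^{-1}|s|^p,
\end{equation}
with $C$ independent of $\xi$.

\subsection{Assumptions on the Space Decomposition}
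\begin{itemize}
\item[(M1)] (Uniform refinement): The meshes arise from $\T_0$ by uniform refinement. They are uniformly shape regular and quasi-uniform, with sizes $h_k=2^{-k}h_0$. We put $h:=h_J$.
\item[(M2)] (Nonobtuse meshes): On each element, the gradients of two distinct barycentric coordinates have nonpositive inner product.
\end{itemize}
These hold for the quadrisection of any nonobtuse planar triangulation, and for Kuhn triangulations of a union of cubes. By (M2), for $v,w\in\V_k$,
\begin{equation}\label{edge}
(\nabla v,\nabla w)=\sum_{\{y,y'\}}a_{yy'}\,(v(y)-v(y'))(w(y)-w(y')),\qquad a_{yy'}\ge0,
\end{equation}
where the sum runs over the edges of $\T_k$. The same formula holds on each element. We use inverse inequalities and the equivalence of lumped and exact $L^r$ norms without comment.

For $k\le j$, the \emph{full weighting} $R_k^j:\V_j\to\V_k$ is defined by $(R_k^jv,w)_k=(v,w)_j$ for all $w\in\V_k$. That is,
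\[
R_k^jv(z)=\frac1{\omega_z^k}\sum_{y\in\N_j}\omega_y^j\,\psi_z^k(y)\,v(y).
\]
The weights are nonnegative and sum to one, and $\|R_k^jv\|_k\le\|v\|_j$. We also have $R_k^jR_j^J=R_k^J$, and $R_k^jA_j=A_k$ on $\V_k$. Between consecutive levels we simply write $R$.

The analysis uses a projection $\Pi_k$ onto $\V_k$ of Scott--Zhang type \cite{SZ}. For each $z\in\N_k$ fix an element of $\T_k$ containing $z$. Then $\Pi_kw(z)$ is the value at $z$ of the $L^2$ projection of $w$ onto the affine functions on that element. Put $\Pi_{-1}:=0$. We need two classical facts about the Laplacian:
\begin{gather}
\sum_{k=0}^Jh_k^{-2}\|(\Pi_k-\Pi_{k-1})w\|^2\le C\|\nabla w\|^2,\qquad w\in\V_J,\label{stable}\\
|(\nabla s,\nabla w)|\le C\,2^{-(k-j)/2}h_k^{-1}\|\nabla s\|\,\|w\|,\qquad s\in\V_j,\ w\in\V_k,\ j\le k.\label{scs}
\end{gather}
The strengthened Cauchy--Schwarz inequality \eqref{scs} is in \cite{Xu}. The stable decomposition \eqref{stable} follows from the estimate $\sum_kh_k^{-2}\operatorname{dist}_{L^2}(w,\V_k)^2\le C\|\nabla w\|^2$ of \cite{BY,Oswald}, the uniform $L^2$ boundedness of $\Pi_k$, and the Poincar\'e inequality.

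\subsection{The Restricted Solution}
Put $u_k:=R_k^Ju$. Let $\theta$ be the largest number in $(0,1]$ such that
\begin{equation}\label{theta}
\eps^2\|\nabla w\|^2+(\phi'(u_k)w,w)_k\ge\theta\|w\|_k^2,\qquad w\in\V_k,\quad 0\le k\le J .
\end{equation}
This is not an assumption, since the Poincar\'e inequality gives
\begin{equation}\label{thetalow}
\theta\ge\min\{1,\eps^2/C_\Omega\}
\end{equation}
with $C_\Omega$ depending only on $\Omega$.

Below, $C$ depends only on $p,\beta,K$ and on the family of meshes up to dilation. We write $C_\theta$ for a constant of the form $C\theta^{-q}$ with $q=q(p,\beta)$. The numbers $C$ and $q$ do not depend on $J$, $\eps$, the number of sweeps or the initial guess.

The dilation $x\mapsto x/\eps$ replaces $\eps$ by $1$, $h_k$ by $h_k/\eps$ and $E$ by $\eps^{-d}E$. It changes neither $\theta$ nor the algorithm below. \emph{We therefore take $\eps=1$ until Theorem~\ref{thm:main}}, so that $h_k$ may be large.

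For $y\in\N_J$ and $z\in\N_k$ put
\[
\pi_{yz}:=\omega_y^J\psi_z^k(y),\qquad o_{yz}:=|u(y)-u_k(z)| .
\]
Then $\sum_y\pi_{yz}=\omega_z^k$.

\begin{lemma}\label{lem:u}
We have $|u_k|\le C$ for all $k$. For $w\in\V_J$,
\begin{equation}\label{cacc}
\Gamma(w):=\sum_{\{y,y'\}}a_{yy'}(u(y)-u(y'))^2\big(w(y)^2+w(y')^2\big)\le C(\|\nabla w\|^2+\|w\|^2),
\end{equation}
where the sum runs over the edges of $\T_J$. For $c\in\V_k$,
\begin{equation}\label{osc}
\sum_{y,z}\pi_{yz}\,o_{yz}^2\,c(z)^2\le Ch_k^2(\|\nabla c\|^2+\|c\|^2).
\end{equation}
\end{lemma}
\begin{proof}
At a positive maximum of $u$ we have $A_Ju\ge0$ by \eqref{edge}, so $\phi(u)\le K$ there. A negative minimum is treated in the same way. Thus $|u|\le C$, and each $u_k(z)$ is an average of values of $u$.

Estimate \eqref{cacc} is a discrete Caccioppoli inequality. Test $A_Ju=f-\phi(u)$ with $I_J(uw^2)$. Marking values at $y'$ by a prime, we have
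\[
uw^2-u'w'^2=\tfrac12(u-u')(w^2+w'^2)+\tfrac12(u+u')(w+w')(w-w').
\]
Hence $\Gamma(w)\le C\|w\|^2+C\,\Gamma(w)^{1/2}\|\nabla w\|$, which gives \eqref{cacc}.

Let $P_z:=\operatorname{supp}\psi_z^k$ and $X_z:=\sum_y\pi_{yz}o_{yz}^2$. Clearly $X_z\le C|P_z|$. Since $u_k(z)$ is the weighted mean of $u$, replacing it by any other constant can only increase $X_z$. The Poincar\'e inequality on $P_z$ therefore gives $X_z\le Ch_k^2\int_{P_z}|\nabla u|^2$. Using $c(z)^2\le2\min_{P_z}c^2+2(\operatorname{osc}_{P_z}c)^2$, we get
\[
c(z)^2X_z\le Ch_k^2\Big(\min_{P_z}c^2\int_{P_z}|\nabla u|^2+\int_{P_z}|\nabla c|^2\Big).
\]
The sum over $z$ is at most $Ch_k^2(\Gamma(c)+\|\nabla c\|^2)$, and \eqref{osc} follows.
\end{proof}

By (E2), the bound on $u_k$ and $\phi'\ge0$, there is $\varrho=\theta^{1/\beta}/C$ such that
\begin{equation}\label{badset}
\phi'(u_k(z))\le\phi'(t)+\frac\theta2+C\,\mathbf 1_{\{|t-u_k(z)|>\varrho\}},\qquad t\in\mathbb R,\ z\in\N_k .
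\end{equation}

\section{The Original FAS V-Cycle}\label{sec:fas}

\subsection{Algorithm Definition}
A \emph{sweep} for $E_k'(w)=\tau$ visits the nodes of $\N_k$ one after another and solves the scalar equation at each. Equivalently, it minimizes $E_k-(\tau,\cdot)_k$ along each basis function in turn. The order of the nodes is arbitrary, but is kept fixed during one smoothing stage.

\begin{algorithm}[$\mathrm{FAS}_k(\xi_k,\tau_k)$]\label{alg}
If $k=0$, return the solution $\xi_0+s_0$ of $E_0'(w)=\tau_0$. Otherwise:
\begin{enumerate}
\item Apply $m_k$ sweeps for $E_k'(w)=\tau_k$ to $\xi_k$. Call the result $\xi_k+s_k$, and put $r_k:=E_k'(\xi_k+s_k)-\tau_k$.
\item Restrict the iterate and form the coarse right-hand side:
\[
\xi_{k-1}:=R(\xi_k+s_k),\qquad \tau_{k-1}:=E_{k-1}'(\xi_{k-1})-Rr_k .
\]
\item Compute the coarse correction $c_{k-1}:=\mathrm{FAS}_{k-1}(\xi_{k-1},\tau_{k-1})-\xi_{k-1}$.
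\item Apply $m_k$ sweeps for $E_k'(w)=\tau_k$ to $\xi_k+s_k+c_{k-1}$. Return the result, denoted by $\xi_k+s_k+c_{k-1}+s_k'$.
\end{enumerate}
\end{algorithm}

One iteration is $\mathrm{FAS}(v):=\mathrm{FAS}_J(v,f)$. Given $m\ge1$, the \emph{standard} V-cycle has $m_k=m$. The \emph{variable} V-cycle, known from linear MG \cite{BP}, has $m_k=2^{J-k}m$. Either uses $O(m\dim\V_J)$ scalar solves, provided $d\ge2$ in the variable case. Set
\[
t_k:=m_kh_k^2,\qquad\text{so that}\qquad 4\le t_{k-1}/t_k\le8 .
\]

From now on we fix $v\in\V_J$ and follow one cycle. Let $r_k'$ be the residual after step (4). Let $\delta_k\ge0$ and $\delta_k'\ge0$ be the decreases of $E_k-(\tau_k,\cdot)_k$ in steps (1) and (4). On level $0$, $\delta_0$ is the decrease in the exact solve, and $r_0,r_0',s_0',\delta_0'$ are zero. Thus $c_k=\sum_{j\le k}(s_j+s_j')$ for $k<J$. Define
\[
G:=E(v)-E(u),\qquad \delta:=\delta_J+\sum_{k<J}(\delta_k+\delta_k'),\qquad \B:=G+\delta .
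\]
Here $G$ is the optimality gap, and $\delta$ is the energy decay \emph{predicted} by the level problems. We must compare $\delta$ with the true decay.

For this purpose we introduce the fine-level functions
\[
v_k:=v+\sum_{j\ge k}s_j,\qquad e:=v_J-u .
\]
For $k<J$, step (2) gives
\begin{equation}\label{xi}
v_{k+1}=u+e+\sum_{k<j<J}s_j,\qquad \xi_k=u_k+R_k^Je+\sum_{k<j<J}R_k^js_j,
\end{equation}
and, for every $c\in\V_k$,
\begin{equation}\label{model}
E_k'(\xi_k+c)-\tau_k=Rr_{k+1}+A_kc+\phi(\xi_k+c)-\phi(\xi_k).
\end{equation}

\subsection{Estimates of the Smoother}
The next lemma uses only the monotonicity of $\phi$.

\begin{lemma}\label{lem:gs}
Suppose that $m_k$ sweeps on level $k$ change the iterate by $s$, decrease $E_k-(\tau_k,\cdot)_k$ by $\hat\delta$, and leave the residual $r$. Then
\[
t_k\|r\|_k^2+t_k^{-1}\|s\|_k^2+\|\nabla s\|^2\le C\hat\delta,
\]
where $C$ depends only on the meshes. The same holds for the exact solve on level $0$.
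\end{lemma}
\begin{proof}
Number the interior nodes in the order of the sweep, and put $\bar a_i:=\|\nabla\psi_i^k\|^2$. Then $\bar a_i$ is comparable to $\omega_i^kh_k^{-2}$, and $\bar a_i\ge\sum_{l\ne i}a_{il}$. Let $g_i^n$ be the increment at node $i$ in sweep $n$. It lowers the energy by at least $\frac12\bar a_i(g_i^n)^2$. Hence
\begin{equation}\label{incr}
\sum_{n=1}^{m_k}\sum_i\bar a_i(g_i^n)^2\le2\hat\delta,
\end{equation}
and the Cauchy--Schwarz inequality gives $\|s\|_k^2\le Ct_k\hat\delta$.

Subtract the equations solved at node $i$ in sweeps $n$ and $n+1$. Since $\phi$ is increasing,
\[
\bar a_i|g_i^{n+1}|\le\sum_{l<i}a_{il}|g_l^{n+1}|+\sum_{l>i}a_{il}|g_l^n| .
\]
By Cauchy--Schwarz, the same inequality holds with each increment squared. Sum it over $i$, put $\mu_l:=\sum_{i<l}a_{il}$, and use $\bar a_l-\sum_{i>l}a_{il}\ge\mu_l$. This shows that $Y_n:=\sum_l\mu_l(g_l^n)^2$ is nonincreasing in $n$. By \eqref{incr}, $Y_{m_k}\le2\hat\delta/m_k$. The final residual at node $i$ satisfies $\omega_i^kr(i)=-\sum_{l>i}a_{il}g_l^{m_k}$. Therefore
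\[
h_k^2\|r\|_k^2\le C\sum_i\frac{(\omega_i^kr(i))^2}{\bar a_i}\le CY_{m_k}\le\frac{C\hat\delta}{m_k}.
\]
Finally, expanding the energy about the last iterate gives $\frac12\|\nabla s\|^2\le\hat\delta+(r,s)_k\le C\hat\delta$.

On level $0$ we have $r=0$, so $\|\nabla s\|^2\le2\hat\delta$ and $\|s\|_0^2\le Ch_0^2\hat\delta\le Ct_0\hat\delta$.
\end{proof}

\subsection{Estimates of the Corrections}
Let $\mathcal S$ be the family of all $s_k$ and $s_k'$ with $0\le k<J$. If $s\in\mathcal S$ belongs to level $k$, we write $t_s:=t_k$. Put $\gamma:=1/(4p-4)$.

Lemma~\ref{lem:gs} makes $s$ small when $t_s$ is small. We now show that $s$ is also small when $t_s$ is large.

\begin{lemma}\label{lem:corr}
We have
\begin{gather}
\|\nabla e\|^2+\|e\|_{L^p}^p+\sum_{s\in\mathcal S}\Big(\|\nabla s\|^2+t_s^{-1}\|s\|^2+t_s\|s\|_{L^{2p-2}}^{2p-2}\Big)\le C\B,\label{corr1}\\
\|e\|^2+\sum_{s\in\mathcal S,\ t_s\ge1}t_s^{2\gamma}\|s\|^2\le C_\theta\B .\label{corr2}
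\end{gather}
\end{lemma}
\begin{proof}
Smoothing on level $J$ decreases $E$, so
\[
\frac12\|\nabla e\|^2+\sum_{y\in\N_J}\omega_y^J\big[\Phi(u+e)-\Phi(u)-\phi(u)e\big](y)=E(v_J)-E(u)\le G .
\]
With \eqref{pconvex} this bounds the first two terms of \eqref{corr1}. The bracket equals $\frac12\phi'(t)e^2$ for some $t$ with $|t-u|\le|e|$. Hence \eqref{theta} and \eqref{badset} give $\frac\theta2\|e\|_J^2\le2G+C\varrho^{2-p}\|e\|_{L^p}^p$, which bounds the first term of \eqref{corr2}.

Let $k<J$ and $c\in\{s_k,c_k\}$. By \eqref{model},
\begin{equation}\label{ceq}
A_kc+\phi(\xi_k+c)-\phi(\xi_k)=g,
\end{equation}
where $g=r_k-Rr_{k+1}$ or $g=r_k'-Rr_{k+1}$, respectively. Lemma~\ref{lem:gs} gives $t_k\|g\|_k^2\le C(\delta_k+\delta_k'+\delta_{k+1})$. Test \eqref{ceq} with $I_k(|c|^{p-2}c)$. The term containing $A_k$ is nonnegative by \eqref{edge}, so \eqref{pconvex} yields $\||c|^{p-1}\|_k\le C\|g\|_k$. Whatever $\xi_k$ may be, we conclude that
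\begin{equation}\label{sat}
t_k\|c\|_{L^{2p-2}}^{2p-2}\le C(\delta_k+\delta_k'+\delta_{k+1}).
\end{equation}
Since $s_k'=c_k-c_{k-1}-s_k$ for $k\ge1$, estimate \eqref{corr1} follows from \eqref{sat} and Lemma~\ref{lem:gs}.

Next put $F^2:=\sum_s(t_s^{-1}s^2+t_s|s|^{2p-2})$. At each point,
\[
|s|\le\min\big\{Ft_s^{1/2},\ (F^2/t_s)^{1/(2p-2)}\big\}.
\]
One bound increases and the other decreases geometrically with the level. As functions of $t_s$ they cross at the value $F^{2/p}$. Hence $\sum_s|s|\le CF^{2/p}$, and $W:=|e|+\sum_s|s|$ satisfies $\|W\|_{L^p}^p\le C\B$. By \eqref{xi}, $|\xi_k-u_k|(z)+|c(z)|$ is at most $C$ times the mean of $W$ over $P_z$. The set $Z\subset\N_k$ on which this quantity exceeds $\varrho$ therefore satisfies $\sum_{z\in Z}\omega_z^k\le C_\theta\B$.

Now test \eqref{ceq} with $c$, and use the mean value theorem, \eqref{theta} and \eqref{badset}. We obtain
\[
\frac\theta2\|c\|_k^2\le(g,c)_k+C\sum_{z\in Z}\omega_z^kc(z)^2\le\|g\|_k\|c\|_k+C_\theta\,\B^{\frac{p-2}{p-1}}\Big(\frac{\B}{t_k}\Big)^{\frac1{p-1}},
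\]
by H\"older's inequality and \eqref{sat}. For $t_k\ge1$ this gives $\|c\|^2\le C_\theta t_k^{-4\gamma}\B$, and the same bound follows for $s_k'$. Summing a geometric series proves \eqref{corr2}.
\end{proof}

\section{FAS as an Inexact Subspace Correction Method}\label{sec:defect}

\subsection{The Defect of a Coarse Problem}
For $k<J$ and $c\in\V_k$, define the \emph{defect}
\[
D_k(c):=\phi(\xi_k+c)-\phi(\xi_k)-R_k^J\big[\phi(v_{k+1}+c)-\phi(v_{k+1})\big]\in\V_k,
\]
where the bracket is evaluated at the nodes of level $J$. We claim that
\begin{equation}\label{identity}
E_k'(\xi_k+c)-\tau_k=R_k^JE'(v_{k+1}+c)+D_k(c)+\sum_{k<j<J}R_k^jD_j(s_j),
\end{equation}
and that, for $0\le k\le J$,
\begin{equation}\label{residual}
r_k=R_k^JE'(v_k)+\sum_{k\le j<J}R_k^jD_j(s_j).
\end{equation}
Indeed, \eqref{residual} holds for $k=J$ by definition. Inserting \eqref{residual} for level $k+1$ into \eqref{model} and using $A_kc=R_k^JA_Jc$ gives \eqref{identity}. Taking $c=s_k$ then gives \eqref{residual} for level $k$.

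Without the defects, FAS would be exact successive minimization of $E$. We shall bound them pointwise.

\subsection{A Pointwise Majorant}
Extend finite element functions by zero to $\mathbb R^d$. Let $Mw(x)$ be the supremum of the means of $|w|$ over balls centered at $x$. The maximal theorem \cite{Stein} states that $\|Mw\|_{L^r}\le C(r,d)\|w\|_{L^r}$ for $1<r\le\infty$.

\begin{lemma}\label{lem:local}
Let $k\le j\le J$ and $w\in\V_j$. Let $x$ lie in the interior of an element of $\T_J$ with vertex $y$, and let $z\in\N_k$ satisfy $\psi_z^k(y)>0$. Then
\begin{gather*}
|w(y)|+|R_k^jw(z)|+|\Pi_kw(z)|\le CMw(x),\\
|w(y)-R_k^jw(z)|+|(\Pi_k-\Pi_{k-1})w(y)|\le C\min\{Mw(x),\,h_kM\nabla w(x)\}.
\end{gather*}
\end{lemma}
\begin{proof}
Norm equivalence on the element containing $x$ gives $|w(y)|\le CMw(x)$ and $|w(y)-w(x)|\le ChM\nabla w(x)$. Let $U$ be the ball with center $x$ and radius $C_0h_k$, where $C_0$ is large and $C_0h_0>\operatorname{diam}\Omega$. The values of $R_k^jw$, $\Pi_kw$ and $\Pi_{k-1}w$ in the statement are bounded by $C$ times the mean of $|w|$ over $U$. This proves all bounds by $Mw(x)$.

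Integration along rays shows that the mean of $|w-w(x)|$ over the ball of radius $r$ about $x$ is at most $rM\nabla w(x)$. Since $R_k^j$ is an average, $|R_k^jw(z)-w(x)|\le Ch_kM\nabla w(x)$. If $U\subset\Omega$, then $k\ge1$ and $(\Pi_k-\Pi_{k-1})w(y)$ is unchanged when the constant $w(x)$ is subtracted from $w$, so the same argument applies. Otherwise $w$ vanishes on a fixed fraction of the doubled ball, because $\Omega$ is Lipschitz. Then $|w(x)|$, and with it the mean of $|w|$ over $U$, is at most $Ch_kM\nabla w(x)$.
\end{proof}

Guided by Lemma~\ref{lem:corr}, we define
\begin{align*}
\Lambda_1&:=(M\nabla e)^2+(Me)^p+\sum_{s\in\mathcal S}\Big((M\nabla s)^2+t_s^{-1}(Ms)^2+t_s(Ms)^{2p-2}\Big),\\
\Lambda_2&:=(Me)^2+\sum_{s\in\mathcal S,\ t_s\ge1}t_s^{2\gamma}(Ms)^2,
\end{align*}
and then
\[
b:=\begin{cases}\Lambda_1^{1/p}&\text{if }\Lambda_1>1,\\ \min\{1,(\Lambda_1+\Lambda_2)^{1/2}\}&\text{if }\Lambda_1\le1,\end{cases}
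\qquad \lambda:=\max\{1,b\}^{p-2}.
\]
The function $b$ measures the local amplitude of the error, and $\lambda$ bounds the local size of $\phi'$. Lemma~\ref{lem:corr}, the maximal theorem and inverse inequalities give
\begin{equation}\label{budget}
\int_{\{\lambda>1\}}\lambda b^2\dd x\le C\B,\qquad \int_\Omega\lambda b^2\dd x\le C_\theta\B,\qquad \|\Lambda_1\|_{L^\infty}\le Ch^{-d}\B .
\end{equation}
For $0\le k\le J$ put
\[
\kappa_k(\lambda):=\min\{1,(\lambda t_k)^{-1}\},\qquad \zeta_k(\lambda):=\min\{1,\lambda h_k^2\}.
\]
When the argument is omitted, it is $\lambda(x)$.

\begin{lemma}\label{lem:point}
At every point, and for $0\le k\le J$,
\begin{gather*}
Me\le b,\qquad \sum_{s\in\mathcal S\text{ of level}\,\le k}Ms\le Cb\,\kappa_k^\gamma,\\
\sum_{w\in\mathcal S\cup\{e\}}\min\{Mw,\,h_kM\nabla w\}\le Cb\,\zeta_k^{1/4}.
\end{gather*}
\end{lemma}
\begin{proof}
We always have $\Lambda_1\le\lambda b^2$. Hence $Ms\le b(\lambda t_s)^{1/2}$, and $M\nabla w\le\lambda^{1/2}b$ for $w\in\mathcal S\cup\{e\}$. If $b\ge1$, then $\Lambda_1\le b^p$, so $Me\le b$ and $Ms\le(b^p/t_s)^{2\gamma}=b(\lambda t_s)^{-2\gamma}$. If $b<1$, then $\lambda=1$ and $\Lambda_2\le b^2$, so $Me\le b$, and $Ms\le bt_s^{-\gamma}$ when $t_s\ge1$. In both cases
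\[
Ms\le b\min\{\lambda t_s,(\lambda t_s)^{-1}\}^\gamma .
\]
Geometric summation gives the second claim, and also $\sum_w(Mw)^{1/2}\le Cb^{1/2}$. The last claim follows from $\sum_wMw\le Cb$ and
\[
\min\{Mw,h_kM\nabla w\}\le(Mw)^{1/2}\,b^{1/2}(\lambda h_k^2)^{1/4}.\qedhere
\]
\end{proof}

\subsection{Estimates of the Defects}
A \emph{$k$-combination} is a linear combination, with coefficients in $[-1,1]$, of the members of $\mathcal S$ of level at most $k$. For exponents $\nu>0$ and $q_0$, put
\[
\eta_k(\lambda):=\big(\kappa_k(\lambda)\zeta_k(\lambda)\big)^\nu,\qquad
\RR_k:=\int_\Omega\lambda b^2\eta_k(\lambda)\dd x+\theta^{-q_0}\eta_k(1)\B,\qquad \RR:=\sum_{k=0}^J\RR_k .
\]
The next two lemmas take the place of (AP).

\begin{lemma}\label{lem:defect}
There are $\nu\in(0,\gamma]$ and $q_0\ge0$, depending only on $p$ and $\beta$, with the following property. Let $k<J$, let $c$ be a $k$-combination, and let $w$ be either a $k$-combination or $\Pi_k(v_0-u)$. Then
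\[
|(D_k(c),w)_k|\le C\RR_k .
\]
\end{lemma}
\begin{proof}
Since $\sum_y\pi_{yz}=\omega_z^k$, we have $(D_k(c),w)_k=\sum_{y,z}\pi_{yz}w(z)d_{yz}$, where
\[
d_{yz}:=[\phi(\xi_k+c)-\phi(\xi_k)](z)-[\phi(v_{k+1}+c)-\phi(v_{k+1})](y).
\]
Fix $y,z$ with $\pi_{yz}>0$, and evaluate $b$ and $\lambda$ at almost any $x\in\operatorname{supp}\psi_y^J$. Recall \eqref{xi} and that $v_0-u=e+\sum_{j<J}s_j$. Apply Lemma~\ref{lem:local} to each summand, taking $j=k$ for the summands of a $k$-combination, and then apply Lemma~\ref{lem:point}. This gives
\begin{gather*}
|c(y)|+|c(z)|\le Cb\kappa_k^\gamma,\qquad |c(y)-c(z)|\le Cb\zeta_k^{1/4},\qquad |w(z)|\le Cb,\\
|\xi_k(z)|+|v_{k+1}(y)|\le C(1+b),\qquad |\xi_k(z)-v_{k+1}(y)|\le o_{yz}+Cb\zeta_k^{1/4}.
\end{gather*}
In $d_{yz}$, first replace $c(y)$ by $c(z)$ using (E1), and then $v_{k+1}(y)$ by $\xi_k(z)$ using (E2). We get
\[
|d_{yz}|\le C\lambda b\,\kappa_k^{\gamma/2}\zeta_k^{1/8}+C\lambda b\,\kappa_k^\gamma\zeta_k^{\beta/4}+C|c(z)|(1+b)^{p-2-\beta}o_{yz}^\beta .
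\]
Put $H:=\min\{1,h_k\}=\zeta_k(1)^{1/2}\le\zeta_k^{1/2}$ and $\varsigma:=H^{\beta/(4p-8)}$. Distinguish whether or not $o_{yz}\le\varsigma(1+b)$. Since $o_{yz}\le C$ and $\beta\le p-2$, we find
\[
(1+b)^{p-2-\beta}o_{yz}^\beta\le C\lambda\varsigma^\beta+\varsigma^{2-p}o_{yz}^{p-2}\le C\lambda\varsigma^\beta+CH^{-\beta/4}o_{yz}^\beta .
\]
Thus, for small enough $\nu$,
\[
|w(z)d_{yz}|\le C\lambda b^2\eta_k(\lambda)+CH^{-\beta/4}o_{yz}^\beta|c(z)||w(z)| .
\]
Multiply by $\psi_y^J(x)\psi_z^k(y)$, integrate in $x$, and sum over $y$ and $z$. With H\"older's inequality we obtain
\begin{multline}\label{twoterms}
|(D_k(c),w)_k|\le C\int_\Omega\lambda b^2\eta_k(\lambda)\dd x\\
+CH^{-\beta/4}\|w\|_k\|c\|_k^{1-\beta}\Big(\sum_{y,z}\pi_{yz}o_{yz}^2c(z)^2\Big)^{\beta/2}.
\end{multline}

The same integration, applied to the bounds on $w(z)^2$ and $c(z)^2$, and \eqref{budget} give
\[
\|w\|_k^2\le C_\theta\B,\qquad \|c\|_k^2\le C_\theta\,\kappa_k(1)^{2\gamma}\B .
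\]
We claim that the last sum in \eqref{twoterms} is at most $C_\theta H\B$. For $h_k\ge1$ this follows from $o_{yz}\le C$. Suppose $h_k<1$, and let $s\in\mathcal S$ have level $j\le k$. Then $\|s\|^2\le C_\theta\B$, as just shown. By \eqref{corr1} and the inverse inequality,
\[
\|\nabla s\|\le C_\theta\min\{1,h_j^{-1}\}\B^{1/2}\le C_\theta h_j^{-1/2}\B^{1/2}.
\]
Summing over $j\le k$ gives $\|\nabla c\|^2\le C_\theta h_k^{-1}\B$, and \eqref{osc} proves the claim.

As $\beta\le1/2$, the second term of \eqref{twoterms} is therefore at most $C_\theta\kappa_k(1)^{\gamma/2}H^{\beta/4}\B$. This is at most $C_\theta\eta_k(1)\B$ if $\nu$ is small enough.
\end{proof}

We fix these values of $\nu$ and $q_0$.

\begin{lemma}\label{lem:sum}
For both cycles, $\RR\le C_\theta m^{-\nu/2}\B$. For the variable V-cycle,
\[
\RR\le\Big(C\min\Big\{m^{-\nu/2},\ \big(h^{\frac{2p}{p-2}-d}\B\big)^{\frac{\nu(p-2)}{6p}}\Big\}+C_\theta h^{\nu/3}\Big)\B .
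\]
\end{lemma}
\begin{proof}
Fix $\lambda\ge1$ and put $\sigma_k:=\lambda t_k$. Since $\zeta_k\le(\sigma_k/m_k)^{1/2}$,
\[
\kappa_k\zeta_k\le m_k^{-1/2}\min\{\sigma_k,\sigma_k^{-1}\}^{1/2}.
\]
The $\sigma_k$ form a geometric sequence. Hence $\sum_k\eta_k(\lambda)\le Cm^{-\nu/2}$, uniformly in $\lambda$ and $J$. Together with \eqref{budget} this proves the first claim.

For the variable cycle, $\sigma_k=8^{J-k}m\lambda h^2\le m_k^3\lambda h^2$. Therefore
\[
\kappa_k\zeta_k\le(\lambda h^2)^{1/6}\min\{\sigma_k,\sigma_k^{-1}\}^{1/3},\qquad\text{and so}\qquad\sum_k\eta_k(\lambda)\le C(\lambda h^2)^{\nu/6}.
\]
The set $\{\lambda=1\}$ and the terms with $\eta_k(1)$ thus contribute at most $C_\theta h^{\nu/3}\B$ to $\RR$. On $\{\lambda>1\}$ we have $\lambda=\Lambda_1^{(p-2)/p}\le C(h^{-d}\B)^{(p-2)/p}$. There we use the first bound in \eqref{budget}, which does not involve $\theta$.
\end{proof}

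\section{Convergence of the Original FAS V-Cycle}\label{sec:conv}

\subsection{Lower Bound}
Up to the error $\RR$, the energy decays as the level problems predict.

\begin{theorem}\label{thm:lower}
We have
\[
E(v)-E(\mathrm{FAS}(v))\ge\delta-C\RR\qquad\text{and}\qquad E(v)-E(v_0)\le\delta+C\RR .
\]
\end{theorem}
\begin{proof}
Consider a stage on level $k<J$ that moves $\xi_k+c$ to $\xi_k+c+s$, with predicted decrease $\hat\delta$. For pre-smoothing and the exact solve, $(c,s)=(0,s_k)$. For post-smoothing, $(c,s)=(s_k+c_{k-1},s_k')$. Integrating \eqref{identity} along the segment gives
\begin{multline*}
E(v_{k+1}+c)-E(v_{k+1}+c+s)\\
=\hat\delta+\int_0^1(D_k(c+\alpha s),s)_k\dd\alpha+\sum_{k<j<J}(D_j(s_j),s)_j .
\end{multline*}
Add these identities over all stages, and add $E(v)-E(v_J)=\delta_J$. The left sides telescope to $E(v)-E(v_J+c_{J-1})$, and the predicted decreases add up to $\delta$. The last sums combine to $\sum_{0<j<J}(D_j(s_j),c_{j-1})_j$. Each level therefore contributes at most three defect terms, all covered by Lemma~\ref{lem:defect}. Post-smoothing on level $J$ can only decrease $E$, so the first claim follows.

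For the second claim, omit the post-smoothing stages. The left sides then telescope to $E(v)-E(v_0)$, and $c_{j-1}$ is replaced by $\sum_{k<j}s_k$.
\end{proof}

\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
There is $C_U\ge1$, depending only on the meshes, such that
\[
E(v)-E(u)\le C_U\,\delta+C\RR .
\]
\end{theorem}
\begin{proof}
Let $w:=v_0-u$ and $w_k:=(\Pi_k-\Pi_{k-1})w$. By convexity of $\Phi$,
\[
E(v_0)-E(u)+\frac12\|\nabla w\|^2\le(E'(v_0),w)_J=\sum_{k=0}^J(E'(v_0),w_k)_J .
\]
In the $k$th term add and subtract $E'(v_k)$. By \eqref{residual} and $v_0-v_k=\sum_{j<k}s_j$, the right side equals ${\rm I}_1+{\rm I}_2$, where
\begin{align*}
{\rm I}_1&:=\sum_{k}(r_k,w_k)_k+\sum_{k}\sum_{j<k}(\nabla s_j,\nabla w_k),\\
{\rm I}_2&:=\sum_k(\phi(v_0)-\phi(v_k),w_k)_J-\sum_{j<J}(D_j(s_j),\Pi_jw)_j .
\end{align*}
Lemma~\ref{lem:gs}, \eqref{stable} and \eqref{scs} give ${\rm I}_1\le C'\delta^{1/2}\|\nabla w\|$, where $C'$ depends only on the meshes.

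By Lemmas~\ref{lem:local} and~\ref{lem:point}, for $y\in\N_J$ and almost every $x\in\operatorname{supp}\psi_y^J$,
\[
|v_0(y)|+|v_k(y)|\le C(1+b),\qquad |v_0(y)-v_k(y)|\le Cb\kappa_k^\gamma,\qquad |w_k(y)|\le Cb\zeta_k^{1/4}.
\]
By (E1) and $\nu\le\gamma<1/4$, the $k$th term of the first sum in ${\rm I}_2$ is at most $C\RR_k$. Lemma~\ref{lem:defect} bounds the second sum, so ${\rm I}_2\le C\RR$. Young's inequality now gives $E(v_0)-E(u)\le\frac12C'^2\delta+C\RR$. Adding the second estimate of Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\subsection{Convergence}
We state the main theorem in the original variables.

\begin{theorem}\label{thm:main}
Assume (E1)--(E3) and (M1)--(M2). There are $\rho\in(0,1)$, depending only on the family of meshes, and $C_*,q>0$, depending in addition only on $p,\beta,K$, with the following property. Let $\eps>0$ and $J\ge1$, and let $\theta$ be given by \eqref{theta}. Then
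\begin{equation}\label{contract}
E(\mathrm{FAS}(v))-E(u)\le\rho\,\big(E(v)-E(u)\big)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] The cycle is standard or variable, $m\ge C_*\theta^{-q}$, and $v\in\V_J$ is arbitrary.
\item[(ii)] The cycle is variable, $m\ge C_*$, $h\le\eps\theta^q/C_*$, and $v\in\V_J$ is arbitrary.
\item[(iii)] The cycle is variable, $m\ge1$, $h\le\eps\theta^q/C_*$, and
\[
E(v)-E(u)\le C_*^{-1}h^d(\eps/h)^{2p/(p-2)}.
\]
\end{enumerate}
In each case the iterates $u^0=v$, $u^{n+1}=\mathrm{FAS}(u^n)$ satisfy
\[
\frac{\eps^2}{2}\|\nabla(u^n-u)\|^2\le E(u^n)-E(u)\le\rho^n\big(E(v)-E(u)\big).
\]
\end{theorem}
\begin{proof}
By dilation we may take $\eps=1$. Let $C_1$ bound the constants multiplying $\RR$ in Theorems~\ref{thm:lower} and~\ref{thm:upper}, and put $\chi:=1/(4C_U+4)$. Suppose that
\begin{equation}\label{small}
C_1\RR\le\chi\B .
\end{equation}
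Theorem~\ref{thm:upper} then gives $\B\le(C_U+1)\delta+\B/2$, that is, $\chi\B\le\delta/2$. Theorem~\ref{thm:lower} gives
\begin{equation}\label{close}
G\ge E(v)-E(\mathrm{FAS}(v))\ge\delta/2\ge\chi G .
\end{equation}
This is \eqref{contract} with $\rho=1-\chi$. In cases (i) and (ii), Lemma~\ref{lem:sum} implies \eqref{small} once $C_*$ and $q$ are large enough.

In case (iii), Lemma~\ref{lem:sum} implies \eqref{small} provided that $\B\le\B_*:=C_2^{-1}h^{d-2p/(p-2)}$, for a suitable $C_2$ independent of $\theta$. Take $C_*\ge4C_2$, so that $G\le\B_*/4$. Let $\B(\alpha)$ be the value of $\B$ for the input $u+\alpha(v-u)$, $0\le\alpha\le1$. Every step of the cycle depends continuously on its input, so $\B(\alpha)$ is continuous, and $\B(0)=0$. By convexity, each of these inputs has optimality gap at most $G$. If $\B(\alpha)=\B_*$ for some $\alpha$, then \eqref{close} applies to that input and gives $\B(\alpha)\le3G<\B_*$, a contradiction. Hence $\B(1)<\B_*$, and \eqref{contract} holds.

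The hypothesis on $v$ is preserved by \eqref{contract}, so the last statement follows by induction.
\end{proof}

\begin{remark}
The threshold in (i) and (ii) is the same for all initial guesses, however large or oscillatory. The factor $\rho$ does not depend on $\phi$, $f$ or $\eps$. The radius in (iii) tends to infinity as $h\to0$ exactly when $(d-2)p<2d$.
\end{remark}

\begin{remark}
We have not computed $C_*$, and we do not know whether (ii) holds with $m=1$. The proof uses (M2), vertex quadrature, and restriction of the iterate by averaging. It does not cover restriction by injection, exponential growth, or nonlinearities in the principal part.
\end{remark}

\section{Applications and a Counterexample}\label{sec:app}

\subsection{Model Nonlinear Problems}
By \eqref{thetalow}, Theorem~\ref{thm:main} gives a mesh-independent number of sweeps for every problem satisfying (E1)--(E3). Uniformity in $\eps$ requires a better bound on $\theta$. If $\inf\phi'>0$, then $\theta\ge\min\{1,\inf\phi'\}$ for sources of any sign. This covers $\phi(t)=t+t^3$, which arises in convex splitting time steps for the Allen--Cahn equation. When $\phi'$ degenerates, a sign condition is enough.

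\begin{proposition}\label{prop:pos}
If $f\ge f_0>0$ at all nodes, then $\theta\ge\theta_0>0$, where $\theta_0$ depends only on $f_0,p,\beta,K$ and the family of meshes.
\end{proposition}
\begin{proof}
Take $\eps=1$ by dilation. The maximum principle gives $0\le u\le C$, so $\phi(u)\le Cu$. Let $w\in\V_k$, and test the equation for $u$ with $I_J(w^2)$. By \eqref{edge},
\[
f_0\|w\|_J^2\le C\,\Gamma(w)^{1/2}\|\nabla w\|+C(u,w^2)_J .
\]
By convexity $w^2\le I_k(w^2)$, so $(u,w^2)_J\le(u,I_k(w^2))_J=(u_k,w^2)_k$. For every $\alpha>0$, (E1) and $u_k\le C$ give $u_k\le\alpha+C\alpha^{2-p}\phi'(u_k)$. Using \eqref{cacc} we arrive at
\[
f_0\|w\|^2\le C(\|w\|+\|\nabla w\|)\|\nabla w\|+C\alpha\|w\|^2+C\alpha^{2-p}(\phi'(u_k)w,w)_k .
\]
Take $\alpha$ to be a small multiple of $f_0$ and apply Young's inequality.
\end{proof}

We now specialize to the model problem of \cite{CHW}.

\begin{corollary}
Let $\phi(t)=|t|^{p-2}t$ with $p>2$, let $f$ be bounded, and assume (M1)--(M2).
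\begin{enumerate}
\item[(a)] For each $\eps$ and $f$, the standard V-cycle satisfies \eqref{contract} for all $J$ and all $v$ once $m$ is large enough. If $\inf f>0$, the threshold depends only on $p$, the meshes and $\sup f/\inf f$.
\item[(b)] There is $m_*$, depending only on $p$ and the meshes, with the following property. For each $\eps$ and $f$, and all sufficiently small $h$, the variable V-cycle with $m\ge m_*$ satisfies \eqref{contract} for all $v$.
\item[(c)] Let $(d-2)p<2d$, and fix $\eps$, $f$ and $G_0>0$. For all sufficiently small $h$, the variable V-cycle with $m=1$ satisfies \eqref{contract} whenever $E(v)-E(u)\le G_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $f\ne0$, divide the unknown by $(\sup|f|)^{1/(p-1)}$. This reduces the problem to $\sup|f|=1$ with a different $\eps$, and it commutes with the algorithm. Now apply Theorem~\ref{thm:main} together with \eqref{thetalow} and Proposition~\ref{prop:pos}.
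\end{proof}

\subsection{Instability with a Fixed Number of Sweeps}
If $u$ oscillates, then $\phi'(u_k)$ can vanish although $\phi'(u)$ is positive on average. The coarse corrections are then too large. Overcorrection is a known cause of divergence for non-Galerkin linear V-cycles; see \cite{Wong}. Here it comes from the restriction of the iterate.

Let $\Omega=(0,1)$, $h_k=2^{-k-1}$ and $\phi(t)=|t|^{p-2}t$ with $p>2$. Use red--black ordering for pre-smoothing and the reverse ordering for post-smoothing. In this subsection we do not dilate, and $C$ depends only on $p$.

\begin{theorem}\label{thm:unstable}
Let $m\ge1$ and $m\eps\le1/8$. There is $n$ such that, for $f(x)=\sin(\pi x/h_n)$ and every $J>n$, the derivative of the standard V-cycle at $u$ has a real eigenvalue that is at most
\[
1-C^{-1}(m\eps)^{-2}.
\]
In particular, $u$ is an unstable fixed point when $m\eps$ is sufficiently small.
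\end{theorem}
\begin{proof}
Let $n$ be the smallest index with $\alpha:=(h_n/\eps)^2\le m^{-1/(p-1)}$, so that $\alpha>m^{-1/(p-1)}/4$. Let $k$ be the smallest index with $h_k\le m^{-1/2}/4$. Then $h_k>m^{-1/2}/8\ge\eps\ge h_n$, and so $1\le k<n$.

\emph{The solution.} By uniqueness, $u$ is obtained by odd reflections from the discrete Dirichlet solution on $(0,h_n)$. Each $\psi_z^n$ is even about $z$, so $u_j=0$ for $j\le n$. At the nodes $A_Jf=\mu f$, where
\[
\mu=4\eps^2h^{-2}\sin^2\frac{\pi h}{2h_n}\in[4/\alpha,\pi^2/\alpha].
\]
On $(0,h_n)$, $f/(2\mu)$ is a subsolution and $f/\mu$ is a supersolution. Hence $\alpha|f|/(2\pi^2)\le|u|\le\alpha$ at all nodes.

Put $L_j:=A_j+\phi'(u_j)$. We have $\phi'(u)\ge\alpha^{p-2}/C$ at the fine nodes in the middle half of each cell of $\T_n$. Also $\eps^2\ge\alpha^{p-2}h_n^2$. The Poincar\'e inequality on these cells gives
\begin{equation}\label{Llow}
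(L_Jw,w)_J\ge C^{-1}\alpha^{p-2}\|w\|_J^2\ge(Cm)^{-1}\|w\|_J^2,\qquad w\in\V_J .
\end{equation}

\emph{The linearized cycle.} The cycle is $C^1$ by the implicit function theorem. At $v=u$ all residuals and corrections vanish, and $\xi_j=u_j$. By \eqref{model}, its derivative is the error operator $I-\mathsf B_JL_J$ of the linear V-cycle with level operators $L_j$. Let $S_j$ be the error operator of the $m$ post-smoothing sweeps, and $S_j^*$ its adjoint in $(\cdot,\cdot)_j$. Pre-smoothing has the error operator $L_j^{-1}S_j^*L_j$. Therefore
\[
\mathsf B_0=L_0^{-1},\qquad \mathsf B_j=\overline{\mathsf B}_j+S_j\mathsf B_{j-1}RS_j^*,\qquad \overline{\mathsf B}_j:=L_j^{-1}-S_jL_j^{-1}S_j^* .
\]
The number $(\overline{\mathsf B}_jr,r)_j$ is twice the energy decrease during pre-smoothing for $L_jw=r$, started at zero. All these operators are thus positive semidefinite.

On level $k$ we have $L_k=A_k$. If $g$ is the increment of the first sweep, then $(\overline{\mathsf B}_kr,r)_k\ge2\eps^2h_k^{-2}\|g\|_k^2$ and $\|r\|_k\le4\eps^2h_k^{-2}\|g\|_k$. Consequently, for $r\in\V_J$,
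\begin{equation}\label{Blow}
(\mathsf B_Jr,r)_J\ge\frac{h_k^2}{8\eps^2}\|\tilde r\|_k^2,\qquad \tilde r:=RS_{k+1}^*\cdots RS_J^*r .
\end{equation}

\emph{A residual that reaches level $k$.} Let $w_j:=I_j\sin\pi x$, so that $\|w_j\|_j^2=1/2$. We have $w_{j-1}\ge\cos(\pi h_j)w_j$. Relaxation at a node replaces the error by the sum of its two neighbors divided by $2+h_j^2\phi'(u_j)/\eps^2$. Each half sweep therefore preserves order and maps $w_j$ to a function that is at least $\vartheta_jw_j$, where
\[
\vartheta_j:=\frac{\cos(\pi h_j)}{1+h_j^2\max\phi'(u_j)/(2\eps^2)} .
\]
By the choice of $k$ and $n$,
\[
m\sum_{j>k}h_j^2\le1,\qquad m\sum_{j>k}\frac{h_j^2\max\phi'(u_j)}{\eps^2}\le Cm\alpha^{p-1}\le C .
\]
It follows that
\[
S_J\cdots S_{k+1}w_k\ge\prod_{j=k+1}^J\big(\vartheta_j^{2m}\cos\pi h_j\big)\,w_J\ge C^{-1}w_J .
\]
For $r=w_J$ we obtain $(\tilde r,w_k)_k=(w_J,S_J\cdots S_{k+1}w_k)_J\ge C^{-1}$, and hence $\|\tilde r\|_k\ge C^{-1}$. By \eqref{Llow} and \eqref{Blow}, the largest eigenvalue of $\mathsf B_JL_J$ is at least
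\[
\frac{(\mathsf B_Jr,r)_J}{(L_J^{-1}r,r)_J}\ge\frac{1}{Cm^2\eps^2}.\qedhere
\]
\end{proof}

\begin{remark}
In this example $u_0=0$, so $\theta$ is comparable to $\eps^2$. Any threshold for the standard V-cycle that is expressed in terms of $\theta$ must therefore grow at least like $\theta^{-1/2}$. The polynomial dependence in Theorem~\ref{thm:main}(i) is thus of the right form. On the same problem, the variable V-cycle converges on all sufficiently fine meshes, as described in parts (ii) and (iii).
\end{remark}

\begin{thebibliography}{99}
\bibitem{BY} F.~Bornemann and H.~Yserentant, A basic norm equivalence for the theory of multilevel methods, \emph{Numer. Math.} 64 (1993), 455--476.
\bibitem{BP} J.~H. Bramble and J.~E. Pasciak, New convergence estimates for multigrid algorithms, \emph{Math. Comp.} 49 (1987), 311--329.
\bibitem{Brandt} A.~Brandt, Multi-level adaptive solutions to boundary-value problems, \emph{Math. Comp.} 31 (1977), 333--390.
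\bibitem{CHW} L.~Chen, X.~Hu and S.~M. Wise, Convergence analysis of the fast subspace descent method for convex optimization problems, \emph{Math. Comp.} 89 (2020), 2249--2282.
\bibitem{GST} S.~Gratton, A.~Sartenaer and Ph.~L. Toint, Recursive trust-region methods for multiscale nonlinear optimization, \emph{SIAM J. Optim.} 19 (2008), 414--444.
\bibitem{Hackbusch} W.~Hackbusch, \emph{Multi-Grid Methods and Applications}, Springer, 1985.
\bibitem{HR} W.~Hackbusch and A.~Reusken, Analysis of a damped nonlinear multilevel method, \emph{Numer. Math.} 55 (1989), 225--246.
\bibitem{Hedberg} L.~I. Hedberg, On certain convolution inequalities, \emph{Proc. Amer. Math. Soc.} 36 (1972), 505--510.
\bibitem{JPX} B.~Jiang, J.~Park and J.~Xu, Randomized subspace correction methods for convex optimization, arXiv:2507.01415.
\bibitem{Nash} S.~G. Nash, A multigrid approach to discretized optimization problems, \emph{Optim. Methods Softw.} 14 (2000), 99--116.
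\bibitem{Oswald} P.~Oswald, \emph{Multilevel Finite Element Approximation}, Teubner, 1994.
\bibitem{Park} J.~Park, Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: convergence rate independent of nonlinearity, arXiv:2308.09997.
\bibitem{ReuskenA} A.~Reusken, Convergence of the multigrid full approximation scheme for a class of elliptic mildly nonlinear boundary value problems, \emph{Numer. Math.} 52 (1988), 251--277.
\bibitem{ReuskenB} A.~Reusken, Convergence of the multilevel full approximation scheme including the V-cycle, \emph{Numer. Math.} 53 (1988), 663--686.
\bibitem{SZ} L.~R. Scott and S.~Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, \emph{Math. Comp.} 54 (1990), 483--493.
\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
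\bibitem{TaiXu} X.-C. Tai and J.~Xu, Global and uniform convergence of subspace correction methods for some convex optimization problems, \emph{Math. Comp.} 71 (2002), 105--124.
\bibitem{Wong} M.~H. Wong, The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations, arXiv:2607.23391.
\bibitem{Xu} J.~Xu, Iterative methods by space decomposition and subspace correction, \emph{SIAM Rev.} 34 (1992), 581--613.
\end{thebibliography}
\end{document}
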